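\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Or}{\mathcal{R}^{\star}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Oracle Shrinkage of Well-Conditioned Kronecker Covariance Matrices by Cross-Validation Within Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how well a Kronecker-structured covariance matrix can be regularized from $L$ compound Gaussian snapshots of size $p\times q$ with unknown textures. The two factors are arbitrary apart from a bound on their condition numbers, and the criterion is the normalized mean-square error (NMSE). The benchmark is an oracle that knows both spectra and uses the best of all texture-free, unitarily equivariant estimators. We show that rows and columns of the snapshots can serve as validation data, although they are correlated with the remaining entries in an unknown way. As a result, for every $L\ge2$, every $\varepsilon>0$ and all large $pq$, a single estimator comes within $\varepsilon$ of the oracle NMSE for a subproblem that omits at most a fraction $\varepsilon$ of the rows, columns and snapshots. For nested arrays that grow at a fixed aspect ratio with $L$ fixed, its upper limiting NMSE is at most that of the oracle with nothing omitted. For $L=1$, no estimator has the first guarantee. The estimator is not computationally efficient, but the same validation tunes the robust shrinkage Kronecker estimator (RSKE) in polynomial time. For fixed $L\ge2$, comparable $p$ and $q$, a fixed number of iterations and shrinkage factors bounded away from zero, the excess error over the best factors tends to zero. The existing leave-one-snapshot-out rule lacks this property, even when it is given the true covariance.
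\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} radar detection needs an estimate of the clutter covariance matrix (CM), and heterogeneous scenes provide few training snapshots. Three remedies are common. Normalization in the manner of Tyler \cite{tyler} removes the unknown textures, a Kronecker model reduces the number of parameters, and shrinkage trades variance for bias. Xie \emph{et al.} \cite{xie} combine them in the robust shrinkage Kronecker estimator (RSKE). They identify the amount of shrinkage as the critical choice, and propose a plug-in rule and a leave-one-out cross-validation (LOOCV) rule for it. Simulations compare both rules with an oracle, but neither has an optimality guarantee.

For an unstructured CM this question is well understood when the sample size grows with the dimension. The best linear shrinkage can be learned from the data, both for the sample CM \cite{lw04} and for Tyler's estimator \cite{cwh,cm}. More is true. Ledoit and P\'ech\'e \cite{lp} found the asymptotically best rotation-equivariant estimator, and Ledoit and Wolf \cite{lw12} made it data-driven. These results rest on explicit formulas for a single random matrix.

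Much less is known in the Kronecker model. The Gaussian maximum likelihood estimator has the optimal error rate once the number $L$ of $p\times q$ snapshots is a large multiple of $\max(p/q,q/p)$ \cite{forw,hc}. These bounds hold up to constant factors. If $L$ is fixed and $p$ and $q$ are comparable, the error does not vanish, so the constant is what shrinkage has to improve. Nonlinear shrinkage of one factor has been derived under a model for the other \cite{bj}, and an unstructured estimate can be shrunk toward a Kronecker one \cite{hmz}. We know of no method that learns the best shrinkage of two unknown factors from a fixed number of snapshots.

There are two obstacles. First, an equivariant estimator is now a function of several noncommuting matrices, and we know no tractable formula for the best one. Second, there is no obvious validation set. Leaving out a snapshot removes a fixed fraction of the data and so changes the problem. Leaving out a few rows or columns does not, but they are correlated with the rest through the very matrices being estimated. Related limits on splitting Gaussian data are studied in \cite{dhar}.

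\subsection{Contributions}
We remove the second obstacle, and this makes a formula unnecessary. The optimality results concern the normalized mean-square error (NMSE) and factors with bounded condition numbers.
\begin{enumerate}
\item For every $L\ge2$ and every shape with $pq$ large, we construct an estimator that competes with all texture-free equivariant estimators at once, including those that know the true spectra. The competitors work on a subproblem with an arbitrarily small fraction of the data omitted. The omission disappears from the upper limiting risk for nested arrays of fixed aspect ratio. We also show that the guarantee is impossible for $L=1$.
\item For comparable $p$ and $q$, we show that a small fraction of the rows and columns of two snapshots suffices to compare the errors of exponentially many estimators trained on the remaining entries. These estimators need not be smooth or stable.
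\item For comparable $p$ and $q$, we tune the RSKE in polynomial time with vanishing excess error, for a fixed number of iterations and shrinkage factors bounded away from zero. For square $n\times n$ snapshots and $L\ge5$, one held-out row and column give an excess error $O(\sqrt{\log n/n})$. The LOOCV formula of \cite{xie}, evaluated at the true CM, can have a nonvanishing excess error for every fixed $L\ge 2$.
\end{enumerate}

Several ingredients are borrowed. The benchmark is that of compound decision theory \cite{robbins}, and comparison with an oracle on the training part is usual in cross-validation \cite{vdv}. Row and column holdout appears in \cite{op} for low-rank models. We also use error contrasts \cite{pt}, double cross-fitting \cite{nr}, and unbiased estimates of a polynomial that approximates an inverse CM \cite{kv}. Lemma~\ref{lem:pencil} adapts the approximate-eigenvalue method for operator equations \cite{dr}.

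\subsection{Organization}
Section II defines the oracle and states the main result. Section III constructs the validation scheme, and Section IV applies it to the RSKE. Section V concludes. The longer proofs are in the appendices.

\section{Oracle Shrinkage of a Kronecker CM}

\subsection{Signal Model}
For $m\times m$ matrices, write
\[
\tr F=\tfrac1m\Tr F,\quad \ip{F}{G}=\tr(F^*G),\quad |F|^2=\ip FF .
\]
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\dagger$ denotes the pseudoinverse. To \emph{normalize} $F$ is to divide it by $\tr F$, with result $I$ if $\tr F=0$. Let $\mathcal P_K$ be the set of normalized positive-definite matrices with condition number at most $K$. Their eigenvalues lie in $[1/K,K]$.

We observe
\begin{equation}\label{model}
Y_l=\sqrt{\tau_l}\,A^{1/2}Z_lB^{1/2}\in\mathbb C^{p\times q},\quad l=1,\dots,L.
\end{equation}
The entries of the $Z_l$ are independent $\mathcal{CN}(0,1)$, the textures $\tau_l>0$ are arbitrary, and $A,B\in\mathcal P_K$. Stacking the rows of $Y_l$ gives a vector $y_l$ of length $N=pq$ whose speckle has CM
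\[
R=A\otimes B^{\T},\qquad 1\le|R|\le K,\qquad \|R\|\le K^2 .
\]
In \cite{xie} the factors describe polarization and space-time. They may also describe space and time. The loss of a Hermitian estimate $F$ is
\[
\ell(F,R)=|F-R|^2/|R|^2 .
\]
For normalized $F$, its expectation is the NMSE used in \cite{xie}.

Given $p'\le p$ and $q'\le q$, the \emph{training block} of a snapshot is its leading $p'\times q'$ block. Let $A_0,B_0$ be the corresponding leading blocks of $A,B$. Their normalizations $A',B'$ belong to $\mathcal P_K$. The training blocks follow (\ref{model}) with CM $R'=A'\otimes B'^{\T}$.

\subsection{The Equivariant Oracle}
Call an estimator $F$ \emph{equivariant} if
\[
F(c_1Qy_1,\dots,c_LQy_L)=QF(y_1,\dots,y_L)Q^*
\]
for all $c_l>0$ and all $Q=U\otimes V$ with $U,V$ unitary. Such an estimator ignores the textures and prefers no basis. Examples are the RSKE with either tuning rule of \cite{xie}, and any nonlinear shrinkage of the eigenvalues of its factors. The estimate need not be a Kronecker product. The oracle risk is
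\begin{equation}
\Or_L(A,B)=\inf_{F\text{ equivariant}}\E\,\ell(F,R).
\end{equation}
The infimum is taken separately for each $(A,B)$.

The risk of an equivariant estimator depends only on the pair $\lambda$ of spectra of $A$ and $B$. It therefore equals its Bayes risk when the eigenvectors are Haar distributed. The direction of $y_l$ has density proportional to $(y_l^*R^{-1}y_l)^{-N}/\det R$ on the unit sphere. Hence the infimum is attained by the posterior mean
\begin{equation}\label{bayes}
F_\lambda=\frac{\int QRQ^*\prod_l(y_l^*QR^{-1}Q^*y_l)^{-N}\,dQ}{\int\prod_l(y_l^*QR^{-1}Q^*y_l)^{-N}\,dQ},
\end{equation}
which is equivariant. It is normalized and positive definite, with $|F_\lambda|\le K$ and $\|F_\lambda\|\le K^2$. It cannot be used directly, because $\lambda$ is unknown.

\subsection{Attaining the Oracle Risk}
The following is the main result.

\begin{proposition}\label{main}
For every $K\ge1$ and $\varepsilon\in(0,1)$ there is an $N_0$ with the following property. For all $p,q$ with $pq\ge N_0$ and all $L\ge2$, there are an estimator $\widehat R$ and integers $p',q',L'$ with
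\[
1-\varepsilon\le p'/p,\ q'/q,\ L'/L\le1
\]
such that, for all $A,B\in\mathcal P_K$ and all textures,
\begin{equation}\label{maineq}
\E\,\ell(\widehat R,R)\le\Or_{L'}(A',B')+\varepsilon .
\end{equation}
\end{proposition}

\textit{Proof}: See Appendix \ref{app:main}.

The oracle risk has coefficient one in (\ref{maineq}). No relation among $p$, $q$ and $L$ is required, so the result also covers sample sizes at which the maximum likelihood estimator does not exist. If $L<1/\varepsilon$, then $L'=L$ and the oracle keeps every snapshot.

For a growing array, the subproblem is an earlier member of the same sequence. This gives a comparison with nothing omitted.

\begin{corollary}\label{cor}
Fix $L\ge2$ and positive integers $a,b$, and let $p=am$ and $q=bm$. There are estimators $\widehat R_m$, depending only on $L,a,b$, with the following property. Let $A_m,B_m$ be the normalized leading blocks of two fixed infinite matrices, and suppose that they lie in $\mathcal P_K$ for some $K$ and all $m$. Then
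\[
\limsup_{m\to\infty}\E\,\ell(\widehat R_m,A_m\otimes B_m^{\T})\le\limsup_{m\to\infty}\Or_L(A_m,B_m).
\]
\end{corollary}

\textit{Proof}: Case 3 of Appendix \ref{app:main} allows $p'=am'$ and $q'=bm'$ with $m'=\lfloor(1-\delta)m\rfloor\ge m/2$. For large $m$ it gives risk at most $\Or_L(A_{m'},B_{m'})+\varepsilon$. Apply this with $(K,\varepsilon)=(j,1/j)$, and let $j\to\infty$ slowly with $m$. \hfill$\blacksquare$

For example, the corollary applies to separable stationary clutter whose two power spectra are bounded away from zero and infinity.

\subsection{Failure for One Snapshot}
The condition $L\ge2$ cannot be dropped.

\begin{proposition}\label{one}
Let $L=1$, and let $p=q=n$ be a multiple of $10$. For every estimator $\widehat R$ there are $A,B\in\mathcal P_9$ such that
\[
\E\,\ell(\widehat R,R)\ge0.32,\qquad \Or_1(A',B')\le0.2304+o(1).
\]
Here $o(1)\to0$ as $n\to\infty$ and $p'/n,q'/n\to1$, uniformly in $\widehat R$.
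\end{proposition}

\textit{Proof}: See Appendix \ref{app:one}.

\section{Cross-Validation Within Snapshots}

Let $F_1,\dots,F_M$ be Hermitian estimates of $R'$ computed from the training data. We shall build a matrix $S$, called a \emph{probe}, and select the index $\hat\imath$ that minimizes
\begin{equation}\label{score}
|F_i|^2-2\operatorname{Re}\ip{F_i}{S}.
\end{equation}
With $R'$ in place of $S$, the score is $|F_i-R'|^2-|R'|^2$. Since $|R'|\ge1$,
\begin{equation}\label{select}
\ell(F_{\hat\imath},R')\le\min_i\ell(F_i,R')+4\max_i|\ip{F_i}{S-R'}| .
\end{equation}
Thus the probe may be far from $R'$ in norm. It only has to be accurate along directions chosen from the training data.

In this section each snapshot is first rescaled so that its training block has squared Frobenius norm $p'q'$. This removes the original textures. Model (\ref{model}) still holds, with new values $\tau_l$ that are functions of the training blocks of the speckle $A^{1/2}Z_lB^{1/2}$. Let $\mathcal T$ be the $\sigma$-field generated by these $L$ blocks.

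\subsection{Leaving Out One Column}
Take $p'=p-1$ and $q'=q-1$. Let $X_l$ be the training block, and let $x_l$ contain the first $p'$ entries of the last column. Choose two disjoint groups of $g$ snapshots from $\{2,\dots,L\}$, where $gp'\ge q'$. For group $i$, stack the $X_l$ vertically into $\mathbf X_i$ and the $x_l$ into $\mathbf x_i$. Each group gives a residual for the first snapshot:
\begin{equation}
e_i=x_1-X_1\mathbf X_i^\dagger\mathbf x_i,\qquad i=1,2.
\end{equation}

\begin{proposition}\label{exact}
For all positive-definite $A$ and $B$, there is a $\mathcal T$-measurable scalar $\kappa>0$ with $\E[e_1e_2^*\mid\mathcal T]=\kappa A'$.
\end{proposition}

\textit{Proof}: Gaussian conditioning gives $x_l=X_l\beta+\xi_l$, where $\xi_l=\sigma\sqrt{\tau_l}A_0^{1/2}w_l$. The vector $\beta$ depends only on $B$, the number $\sigma^2$ is the Schur complement of $B_0$ in $B$, and the $w_l$ are standard Gaussian vectors independent of each other and of $\mathcal T$. Almost surely $\mathbf X_i$ has full column rank. So $\beta$ cancels, and
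\begin{equation}\label{resid}
e_i=\xi_1-X_1\mathbf X_i^\dagger\boldsymbol\xi_i ,
\end{equation}
where $\boldsymbol\xi_i$ stacks the $\xi_l$ of group $i$. The two residuals share only $\xi_1$. Their conditional cross-covariance is $\sigma^2\tau_1A_0$. \hfill$\blacksquare$

We therefore estimate $\ip{H}{A'}$, for Hermitian $H$, by
\begin{equation}\label{ahat}
\hat a(H)=\operatorname{Re}(e_2^*He_1)/\operatorname{Re}(e_2^*e_1).
\end{equation}
The same computation on the $Y_l^*$ gives an estimate $\hat b(H)$ of $\ip H{B'}$, provided that $gq'\ge p'$.

\subsection{A Probe From Two Snapshots}
With two snapshots there are no spare groups, and the columns may be too numerous for any regression. We proceed in two stages, using only $Y_1$ and $Y_2$. Assume $p\le q$; otherwise work with the $Y_l^*$ and exchange the factors. Fix $\delta\in(0,1/4)$ and an integer $d\ge1$. Take any $p',q'$ with
\begin{equation}\label{delta}
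\delta\le1-p'/p\le2\delta,\qquad\delta\le1-q'/q\le2\delta,
\end{equation}
and put $J=2d+1$ and $k=\lfloor\delta p/(2J)\rfloor$.

\emph{Stage 1: probes for $B$.} For $j=1,\dots,J$, let $X_l$ consist of the first $m=p'+(j-1)k$ rows of $Y_l$, and let $D_l$ consist of the next $k$ rows. Let the columns of $\bigl[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\bigr]$ be an orthonormal basis of the kernel of $[X_1\ X_2]$, where each $U_l$ has $q$ rows. Define
\begin{equation}\label{Phi}
E=D_1U_1+D_2U_2,\qquad\Phi(G)=U_1^*GU_1+U_2^*GU_2 .
\end{equation}
The unknown regression of the new rows on the old rows cancels in $E$. Let $\widehat B_j$ be the normalization of $\Phi^\dagger(E^*E)$.

\emph{Stage 2: a probe for $A'$.} If $B^{-1}$ were known, we could decorrelate the held-out columns from the training block. We replace it by a truncated Neumann series in which every factor uses a different probe:
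\[
P(B_1,\dots,B_d)=\frac1K\sum_{i=0}^d\prod_{j=1}^i\Bigl(I-\frac{B_j}K\Bigr).
\]
Let $X$ consist of the first $p'$ rows of $Y_1$, and let $\Pi$ project onto the last $q-q'$ coordinates. Put
\begin{equation}\label{Ahat}
\widehat A=\frac{XP(\widehat B_1,\dots,\widehat B_d)\,\Pi\,P(\widehat B_{d+1},\dots,\widehat B_{2d})X^*}{q-q'} .
\end{equation}
The probe $S$ is the normalization of $\widehat A\otimes\widehat B_{J,0}^{\T}$, where $\widehat B_{J,0}$ is the leading $q'\times q'$ block of $\widehat B_J$.

\begin{proposition}\label{probe}
Fix $K,r\ge1$, $\delta\in(0,1/4)$ and $\eta>0$. There is a $d$ for which the following holds. Let $L\ge2$ and $1/r\le p/q\le r$, and put $n=\max(p,q)$. Let $F_1,\dots,F_M$ be any $\mathcal T$-measurable matrices of size $p'q'$, with $\log M\le n^{9/8}$. Then
\[
|\ip{F_i}{S-R'}|\le\eta|F_i|\quad\text{for all }i
\]
with probability tending to one as $n\to\infty$, uniformly over $A,B\in\mathcal P_K$ and the choice of the $F_i$.
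\end{proposition}

\textit{Proof}: See Appendix \ref{app:probe}.

\begin{remark}
The probe is computable in polynomial time. So is the minimizer of (\ref{score}) over the real span of $n$ given Hermitian estimates, since this is a least-squares problem. Apply Proposition \ref{probe} to a $1/2$-net of the unit sphere of the span, which needs at most $5^n$ points. The projections of $S$ and $R'$ onto the span then differ by at most $2\eta$. With probability tending to one, the minimizer has loss within $4\eta^2$ of that of the best linear combination.
\end{remark}

\section{Choice of the Shrinkage Factors}

The RSKE iteration of \cite{xie} starts from $A^{(0)}=I$ and $B^{(0)}=I$. With $\rho=(\rho_1,\rho_2)$, it reads
\begin{equation}\label{rske}
\begin{aligned}
A^{(t+1)}&=\rho_1I+(1-\rho_1)\frac pL\sum_l\frac{Y_l(B^{(t)})^{-1}Y_l^*}{s_{l,t}},\\
B^{(t+1)}&=\rho_2I+(1-\rho_2)\frac qL\sum_l\frac{Y_l^*(A^{(t)})^{-1}Y_l}{s_{l,t}},
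\end{aligned}
\end{equation}
where $s_{l,t}=\Tr[(A^{(t)})^{-1}Y_l(B^{(t)})^{-1}Y_l^*]$. We stop after a fixed number $T\ge1$ of steps; \cite{xie} uses at most $15$. Let $A_\rho,B_\rho$ be the normalized outputs, and let $R_\rho=A_\rho\otimes B_\rho^{\T}$. For fixed $\rho_0\in(0,1)$, the excess error of a choice $\hat\rho$ is
\[
\Delta(\hat\rho)=\ell(R_{\hat\rho},R)-\min_{\rho\in[\rho_0,1]^2}\ell(R_\rho,R).
\]
Both terms use the full data, and the minimum is taken for the realized sample.

\subsection{The Within-Snapshot Method}
Let $n=\max(p,q)$. Run (\ref{rske}) on the training blocks for each $\rho$ in a grid of mesh $1/n$ in $[\rho_0,1]^2$, obtaining $A'_\rho,B'_\rho$ and $R'_\rho$. Choose $\hat\rho$ by minimizing (\ref{score}) or, in the setting of Section III-A, the closed-form score
\begin{equation}\label{simple}
|A'_\rho|^2|B'_\rho|^2-2\,\hat a(A'_\rho)\,\hat b(B'_\rho).
\end{equation}
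Then run (\ref{rske}) on the full data with $\hat\rho$.

\begin{proposition}\label{tune}
Fix $K,r,T,\rho_0$ and $L\ge2$. Let $n\to\infty$ with $1/r\le p/q\le r$. The following hold uniformly over $A,B\in\mathcal P_K$ and the textures.
\begin{enumerate}
\item With the score (\ref{score}), and with $\delta\to0$ and $d\to\infty$ at suitable slow rates, $\Delta(\hat\rho)\to0$ in probability.
\item Suppose that $L\ge2g+1$, where $g\min(p-1,q-1)\ge2\max(p-1,q-1)$. With the score (\ref{simple}),
\[
\Delta(\hat\rho)\le C\sqrt{\log n/n}
\]
with probability tending to one, where $C$ depends only on the fixed parameters. For $p=q$, five snapshots suffice.
\end{enumerate}
\end{proposition}

\textit{Proof}: See Appendix \ref{app:tune}.

\subsection{Comparison With Leaving Out Snapshots}
The LOOCV rule of \cite[Sec.~III-B]{xie} is
\begin{equation}\label{loocv}
\rho_1^{\rm CV}=\frac{\sum_l\ip{I-C_l}{S_l-C_l}}{\sum_l|I-C_l|^2},
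\end{equation}
truncated to $[0,1]$. Here $S_l=pY_lB^{-1}Y_l^*/(y_l^*R^{-1}y_l)$, and $C_l$ is the average of the other $S_j$. The factor $\rho_2^{\rm CV}$ is defined symmetrically. The rule is derived with the true $A$ and $B$, which are replaced by estimates in practice. It is already inconsistent before that replacement.

\begin{proposition}\label{cvfail}
Fix $L\ge2$, $K>1$, $T$ and $\rho_0$, and let $p=q=n$ be even. There are $c>0$ and $A,B\in\mathcal P_K$ for each $n$ such that the rule (\ref{loocv}), evaluated at the true factors, has $\Delta(\rho^{\rm CV})\ge c$ with probability tending to one.
\end{proposition}

\textit{Proof}: See Appendix \ref{app:cv}.

\section{Conclusions}
For well-conditioned factors and large arrays, two compound Gaussian snapshots are enough to match the best equivariant estimator on a nearly complete subproblem, and one is not. The reason is that correlated rows and columns can be turned into validation data. For comparable dimensions, the same construction tunes the finitely iterated RSKE consistently.

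The results have limits. The estimator of Proposition \ref{main} compares exponentially many integrals (\ref{bayes}), and we give no explicit $N_0$. Outside Corollary \ref{cor}, we have not shown that the oracle risk is insensitive to the omitted fraction. Nearly singular factors and additive noise are not covered, and the rules have not been tested on measured clutter.

\appendices

\section{Proof of Proposition \ref{main}}\label{app:main}
All the appendices use three standard facts. ``With high probability'' (w.h.p.) means with probability tending to one, uniformly over $A,B\in\mathcal P_K$.

(F1) For a standard complex Gaussian vector $w$, any matrix $Q$ and $t>0$,
\[
|w^*Qw-\Tr Q|\le C(\|Q\|_F\sqrt t+\|Q\|t)
\]
outside an event of probability $4e^{-t}$ \cite{rv}.

(F2) Let $Z$ be a standard complex Gaussian $n\times m$ matrix with $m\le yn$, where $y\le1$ is fixed. W.h.p.\ its singular values lie between $\frac12(1-\sqrt y)\sqrt n$ and $3\sqrt n$ \cite[Ch.~5]{bs}.

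(F3) Let $G=A^{1/2}ZBZ^*A^{1/2}/q$, with $Z$ as in (\ref{model}). Wick's formula gives
\[
\E G=A,\quad\E|G-A|^2=\tfrac pq|B|^2,\quad\operatorname{Var}(\tr G)=\tfrac{|R|^2}N .
\]
If $p,q\to\infty$ at comparable rates, the Gaussian Poincar\'e inequality shows that $|G-A|^2$ concentrates at its mean. It also gives $\ip H{G-A}\to0$ in probability for $H$ independent of $Z$ with $|H|$ bounded.

In this appendix, constants depend only on $K$. We first reduce the oracles to a finite list.

\begin{lemma}\label{lem:net}
For $\eta\in(0,1)$ there is a set $\Lambda$ of pairs of spectra from $\mathcal P_K$ with
\[
\log\#\Lambda\le p+q+C\sqrt{LN}/\eta
\]
and the following property. For all $A,B\in\mathcal P_K$, some $\mu\in\Lambda$ has $\E\,\ell(F_\mu,R)\le\Or_L(A,B)+\eta$.
\end{lemma}

\textit{Proof}: Cover $[-\log K,\log K]$ by $s\le C/h$ disjoint intervals of length $h\le1/2$. Classify pairs of spectra by the number of log-eigenvalues of each factor in each interval. There are at most $2^{p+s}2^{q+s}$ classes. Let $\Lambda$ contain one member of each nonempty class.

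Let $\lambda$ be the true pair and $\mu$ its representative. Let $\widetilde R$ have the spectra $\mu$ and the same ordered factor eigenvectors as $R$. Corresponding log-eigenvalues of $R$ and $\widetilde R$ differ by at most $2h$. The Kullback--Leibler divergence between the two Gaussian samples is therefore at most $4LNh^2$. By Pinsker's inequality, their total variation distance is at most $h\sqrt{2LN}$.

For $|F|\le K$, both losses are at most $4K^2$ and they differ by at most $Ch$. Hence the risks of any estimator (\ref{bayes}) under $R$ and $\widetilde R$ differ by at most $e=Ch\sqrt{LN}$. Since $F_\mu$ is at least as good as $F_\lambda$ under $\widetilde R$, its risk under $R$ is at most $\Or_L(A,B)+2e$. Take $h$ to be a small multiple of $\eta/\sqrt{LN}$. \hfill$\blacksquare$

We distinguish three cases. The numbers $L_0$, $r$, $\delta$, $d$ and $N_0$ are chosen in this order, as functions of $K$ and $\varepsilon$. Lemma \ref{lem:net} is used with $\eta=\varepsilon/4$.

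\emph{Case 1: $L>L_0$.} Keep all rows and columns, and hold out $m=\lfloor\varepsilon L\rfloor$ snapshots. Compute the candidates $F_\mu$, $\mu\in\Lambda$, from the other $L'=L-m$. Select one by (\ref{score}) with
\[
S=\frac Nm\sum_{l\text{ held out}}\frac{y_ly_l^*}{\|y_l\|^2}.
\]
We may assume unit textures. For every candidate $F$,
\[
\Bigl|\ip FS-\frac1{mN}\sum_ly_l^*Fy_l\Bigr|\le\frac{K^2}m\sum_l\Bigl|1-\frac{\|y_l\|^2}N\Bigr| .
\]
The right side does not depend on $F$ and has mean at most $K^3/\sqrt N$.

Apply (F1) conditionally on the candidates, with $t=\log\#\Lambda+N$. Outside an event of probability $4e^{-N}$, every average $(mN)^{-1}\sum_ly_l^*Fy_l$ is within $C(\sqrt u+u)$ of $\ip FR$, where
\[
u=\frac t{mN}\le\frac{3+C\sqrt L/\varepsilon}{\lfloor\varepsilon L\rfloor}.
\]
This is arbitrarily small if $L_0$ is large. The losses are at most $4K^2$, so (\ref{select}) and Lemma \ref{lem:net} give (\ref{maineq}) for large $L_0$ and $N_0$.

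\emph{Case 2: $L\le L_0$ and $q>rp$, or the symmetric case.} Nothing is held out. Let $\widetilde A$ be the normalization of $Y_1Y_1^*$, replaced by $I$ if $|\widetilde A|>2K$, and put $\widehat R=\widetilde A\otimes I$. By (F3) and Chebyshev's inequality, for large $r$,
\[
\E\,\ell(\widehat R,R)\le|B-I|^2/|B|^2+\varepsilon/2 .
\]

To bound the oracle risk from below, use the Haar prior and reveal $A$ as well. The posterior mean becomes $A\otimes\overline B^{\T}$, where $\overline B$ is the posterior mean of $B$. The matrix $\overline B$ commutes with every unitary $V$ such that $Y_lV=Y_l$ for all $l$. It is therefore a scalar on an invariant subspace of codimension at most $Lp$. Since $\tr\overline B=1$ and $\|\overline B\|\le K$, we get $|\overline B-I|^2\le CL_0/r$. Thus
\[
\Or_L(A,B)\ge\frac{|B-I|^2-\E|\overline B-I|^2}{|B|^2}\ge\frac{|B-I|^2}{|B|^2}-\frac{CL_0}r ,
\]
and (\ref{maineq}) follows for large $r$.

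\emph{Case 3: $L\le L_0$ and $1/r\le p/q\le r$.} This argument works for any fixed $L_0$ and $r$. Take $L'=L$ and any $p',q'$ satisfying (\ref{delta}). Apply Lemma \ref{lem:net} to the training blocks. The list has $\log\#\Lambda=O(n)$, with an implied constant depending on $K$, $\varepsilon$ and $L_0$. So Proposition \ref{probe} applies, and we use it with $\eta=\varepsilon/(16K)$. By (\ref{select}) and the bound on the losses, the selected candidate $F$ satisfies
\[
\E\,\ell(F,R')\le\Or_L(A',B')+3\varepsilon/4
\]
for large $N_0$.

Let $\widehat R=F\oplus I$, with the identity on the coordinates outside the training block. These form a fraction at most $4\delta$ of all coordinates. Also $\|R\|\le K^2$, and the training part of $R$ is $(1+O(\delta))R'$. Hence $|R-R'\oplus I|\le C\sqrt\delta$, and
\[
\ell(\widehat R,R)\le\ell(F,R')+C\sqrt\delta .
\]
Choose $\delta\le\varepsilon/2$ so that the last term is at most $\varepsilon/4$. \hfill$\blacksquare$

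\section{Proof of Proposition \ref{one}}\label{app:one}
Let $D$ be diagonal, with $n/10$ entries equal to $5$ and the rest equal to $5/9$. Then $D\in\mathcal P_9$ and $v=|D-I|^2=16/9$. Take unit texture and Haar unitaries $U,V$. Consider the two priors
\[
(A,B)=(UDU^*,I),\qquad(A,B)=(I,VDV^*).
\]
Under each prior, the law of $Y_1$ is invariant under left and right unitary multiplication. The two laws are exchanged by $Y_1\mapsto Y_1^*$, so they give the same distribution of singular values. They are therefore equal.

Couple the two experiments so that they share $Y_1$, and call their CMs $R_1$ and $R_2$. The matrices $R_1-I$ and $R_2-I$ are orthogonal, so $|R_1-R_2|^2=2v$. Consequently
\[
|\widehat R-R_1|^2+|\widehat R-R_2|^2\ge v .
\]
Since $|R_i|^2=1+v$, some $(A,B)$ in the support of one prior has risk at least $v/(2+2v)=0.32$.

Suppose that this pair has $B=I$; the other case is symmetric. Let $G$ be the normalization of $XX^*$, where $X$ is the training block, and replace $G$ by $I$ if $|G|>3$. The estimator $(\rho I+(1-\rho)G)\otimes I$ is equivariant and bounded. We have $|A'-I|^2\to v$. By (F3), the replacement has vanishing probability and the risk tends to
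\[
\bigl(\rho^2v+(1-\rho)^2\bigr)/(1+v).
\]
At $\rho=1/(1+v)$ this equals $v/(1+v)^2=0.2304$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{probe}}\label{app:probe}
The first task is to invert the map $\Phi$ in (\ref{Phi}) with a bound that does not depend on the dimension.

\begin{lemma}\label{lem:pencil}
For each $\gamma>0$ there is a $c(\gamma)>0$ with the following property. Let $U_1,U_2$ be matrices of any common size with $\|U_l\|\le1$ and
\begin{equation}\label{pencil}
\|(\alpha_1U_1^*+\alpha_2U_2^*)v\|\ge\gamma\|\alpha\|\|v\|
\end{equation}
for all $\alpha\in\mathbb C^2$ and all $v$. Then $\|\Phi(G)\|_F\ge c(\gamma)\|G\|_F$ for all $G$.
\end{lemma}

\textit{Proof}: By (\ref{pencil}), $U_2$ has a right inverse $V$ with $\|V\|\le1/\gamma$. Put $W=-U_1V$. Then $\|W\|\le1/\gamma$ and $\Phi(G)V=U_2^*G-U_1^*GW$. For any polynomial $f$ and any $z\in\mathbb C$,
\begin{multline*}
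(U_2^*-zU_1^*)Gf(W)\\=U_1^*G(W-zI)f(W)+\Phi(G)Vf(W).
\end{multline*}
Applying (\ref{pencil}) to each column gives
\begin{multline}\label{chain}
\gamma\|Gf(W)\|_F\le\|G(W-zI)f(W)\|_F\\+\gamma^{-1}\|f(W)\|\,\|\Phi(G)\|_F .
\end{multline}

Suppose that the lemma is false. Then there is a sequence of examples with $\|G\|_F=1$ and $\|\Phi(G)\|_F\to0$. The Frobenius inner product of $GW^i$ and $GW^j$ has modulus at most $\gamma^{-i-j}$. Along a diagonal subsequence all these inner products converge. So $\nu(f)=\lim\|Gf(W)\|_F$ defines a seminorm on $\mathbb C[x]$. It satisfies $\nu(1)=1$ and $\nu(xf)\le\nu(f)/\gamma$. By (\ref{chain}),
\[
\nu((x-z)f)\ge\gamma\,\nu(f)\quad\text{for all }f\text{ and }z .
\]
Factor out the null space of $\nu$ and complete. Multiplication by $x$ becomes a bounded operator on a nonzero complex Hilbert space, and it has no approximate eigenvalue. This is impossible, because the spectrum is compact and nonempty and its boundary points are approximate eigenvalues. \hfill$\blacksquare$

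Now let $p\le q=n$. Constants $c,C$ may depend on $K,r,\delta,d$, while $C_0$ does not depend on $d$. Let $\mathcal F_j$ be generated by the first $p'+jk$ rows of all $L$ speckle matrices. Then $\mathcal T\subset\mathcal F_0\subset\dots\subset\mathcal F_J$, and $\widehat B_j$ is $\mathcal F_j$-measurable.

After the rescaling, $1/\tau_l$ has mean $\tr A_0\tr B_0\in[K^{-2},K^2]$ and variance $O(n^{-2})$. So w.h.p.
\begin{equation}\label{tau}
\tau_1,\tau_2\in[(2K^2)^{-1},2K^2],\qquad|\tau_1-\tau_2|\le n^{-1/2}.
\end{equation}

\emph{Step 1: condition (\ref{pencil}) holds w.h.p.} Fix $j$ and use the notation of Stage 1. Note that $m\le(1-\delta/2)q$. Let $\|\alpha\|=1$. The left side of (\ref{pencil}) is the distance from $(\alpha_1v,\alpha_2v)$ to the subspace $\{(X_1^*u,X_2^*u):u\in\mathbb C^m\}$. A unitary rotation of the two blocks shows that its square is
\[
\min_u\ \|v-Q_1u\|^2+\|Q_2u\|^2,
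\]
where $Q_1=\bar\alpha_1X_1^*+\bar\alpha_2X_2^*$ and $Q_2=\alpha_1X_2^*-\alpha_2X_1^*$.

On (\ref{tau}), each $Q_i$ is a combination of two fixed independent $q\times m$ standard Gaussian matrices with a unit coefficient vector, multiplied by factors that are bounded and have bounded inverses. Apply (F2) on a fixed, sufficiently fine net of unit coefficient vectors. The norm bound in (F2) extends the conclusion to all unit coefficient vectors. Thus, w.h.p., all singular values of $Q_1$ and $Q_2$ lie in $[c\sqrt n,C\sqrt n]$ for every $\alpha$. Then
\[
\|v\|\le\|v-Q_1u\|+(C/c)\|Q_2u\|
\]
for all $u$, which gives (\ref{pencil}) with a constant $\gamma$. By Lemma \ref{lem:pencil}, $\Phi^\dagger$ is a left inverse of $\Phi$ with norm at most $C$. This event belongs to $\mathcal F_{j-1}$.

\emph{Step 2: accuracy of $\widehat B_j$.} Condition on $\mathcal F_{j-1}$, and assume (\ref{tau}) and the event of Step 1. Gaussian conditioning gives
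\[
D_l=\Gamma X_l+\sqrt{\tau_l}\,\Sigma^{1/2}W_lB^{1/2}.
\]
Here $\Gamma$ depends only on $A$, the $k\times k$ Schur complement $\Sigma$ has eigenvalues in $[1/K,K]$, and $W=[W_1\ W_2]$ is standard Gaussian. Since $X_1U_1+X_2U_2=0$,
\[
E=\Sigma^{1/2}WV,\qquad V=\begin{bmatrix}\sqrt{\tau_1}B^{1/2}U_1\\ \sqrt{\tau_2}B^{1/2}U_2\end{bmatrix},
\]
and $\|V\|\le C$. Let $\widetilde B=\Phi^\dagger(E^*E)/k$. Its conditional mean is
\[
\overline B=(\tr\Sigma)\bigl[\tau_1B+(\tau_2-\tau_1)\Phi^\dagger(U_2^*BU_2)\bigr].
\]
By (\ref{tau}), $\|\overline B-\kappa B\|_F\le C$, where $\kappa=\tau_1\tr\Sigma\in[c,C]$.

Let $H$ be $\mathcal F_{j-1}$-measurable, and let $H_1$ be its image under the adjoint of $\Phi^\dagger$. Then $\Tr(H^*\widetilde B)$ is a quadratic form in the entries of $W$, with matrix $k^{-1}\Sigma\otimes(VH_1^*V^*)^{\T}$. This matrix has Frobenius norm at most $C\|H\|_F/\sqrt k$ and spectral norm at most $C\|H\|_F/k$. By (F1),
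\begin{equation}\label{tail}
|\Tr H^*(\widetilde B-\overline B)|\le C\|H\|_F\bigl(\sqrt{t/k}+t/k\bigr)
\end{equation}
outside an event of probability $4e^{-t}$. Recall that $k\ge cn$.

We use (\ref{tail}) twice. First take $t=10n$ and $H=uv^*$, with $u,v$ in a $1/4$-net of the unit sphere having at most $9^{2n}$ points. This gives $\|\widetilde B\|\le C$ w.h.p. Next take $t=n^{5/4}$. For any list of at most $M+2$ such measurable matrices $H$, w.h.p.\ all of them satisfy
\[
|\ip H{\widetilde B-\kappa B}|\le Cn^{-1/4}|H| .
\]
Including $H=I$ controls the normalization. Therefore, for any list of $M+1$ matrices measurable with respect to $\mathcal F_{j-1}$, w.h.p.
\begin{equation}\label{Bj}
\|\widehat B_j\|\le C,\qquad|\ip H{\widehat B_j-B}|\le Cn^{-1/4}|H|
\end{equation}
for every $H$ in the list.

\emph{Step 3: replacing the probes by $B$.} Let $F$ be one of $I,F_1,\dots,F_M$. The number $\ip F{\widehat A\otimes\widehat B_{J,0}^{\T}}$ is an affine function of each $\widehat B_j$ separately. Replace $\widehat B_J,\widehat B_{J-1},\dots,\widehat B_1$ by $B$, in this order.

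When $\widehat B_j$ is replaced, the number changes by $\ip H{\widehat B_j-B}$ for some $H$. This $H$ depends only on $F$, $X$, $B$ and the earlier probes, so it is $\mathcal F_{j-1}$-measurable. W.h.p.\ the other probes have bounded spectral norm and $\|X\|^2/(q-q')\le C_0$, which gives $|H|\le C|F|$. By (\ref{Bj}), the total change is at most $Cn^{-1/4}|F|$.

Next, $\|P(B,\dots,B)-B^{-1}\|\le K\zeta^d$, where $\zeta=1-K^{-2}$. So we may replace both series by $B^{-1}$ at a further cost of $C_0\zeta^d|F|$. What remains is $\ip F{\widetilde A\otimes B_0^{\T}}$, where
\[
\widetilde A=XB^{-1}\Pi B^{-1}X^*/(q-q').
\]

\emph{Step 4: the held-out columns.} Write $X=\sqrt{\tau_1}A_0^{1/2}ZB^{1/2}$ with $Z$ standard Gaussian. The ranges of $B^{-1/2}\Pi$ and $B^{1/2}(I-\Pi)$ are orthogonal. Hence $ZB^{-1/2}\Pi$ is independent of $\mathcal T$, and
\[
\E[\widetilde A\mid\mathcal T]=\tau_1\frac{\Tr(\Pi B^{-1})}{q-q'}A_0 .
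\]
The conditional mean of $\widetilde A\otimes B_0^{\T}$ is thus $\kappa'R'$, with $\kappa'\in[1/C_0,C_0]$ on (\ref{tau}).

We have $\ip F{\widetilde A\otimes B_0^{\T}}=\ip H{\widetilde A}$ for a $\mathcal T$-measurable $H$ with $|H|\le C|F|$. Given $\mathcal T$, this is a Gaussian quadratic form, and (F1) gives (\ref{tail}) for $\widetilde A$ with $q-q'$ in place of $k$. Take $t=n^{5/4}$ and combine with Step 3. W.h.p., for all $F$ in the list,
\[
|\ip F{\widehat A\otimes\widehat B_{J,0}^{\T}-\kappa'R'}|\le(C_0\zeta^d+Cn^{-1/4})|F| .
\]
The case $F=I$ shows that the normalizing trace is within $C_0\zeta^d+Cn^{-1/4}$ of $\kappa'$. Choose $d$ large, divide by this trace, and let $n\to\infty$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{tune}}\label{app:tune}
Constants depend on $K,r,T,\rho_0$ and $L$. Let $\theta=\max(1-p'/p,1-q'/q)\le1/2$. We first show that w.h.p., for all $\rho,\tilde\rho\in[\rho_0,1]^2$,
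\begin{equation}\label{stable}
|\ell(R_\rho,R)-\ell(R'_{\tilde\rho},R')|\le C\bigl(\sqrt\theta+\|\rho-\tilde\rho\|\bigr).
\end{equation}

The iteration ignores the scale of each snapshot, so take $\tau_l=1/n$. Let $Y_l'$ be $Y_l$ with the entries outside the training block set to zero. W.h.p.,
\[
\|Y_l\|\le C,\quad\|Y_l'\|_F^2\ge cn,\quad\|Y_l-Y_l'\|_F^2\le C\theta n .
\]
By induction on $t\le T$, the iterates of both runs lie between $\rho_0I$ and $CI$, and each $s_{l,t}/n$ lies in $[c,C]$.

Pad the training iterates with an identity block. Let $\omega_t$ be the sum of their distances from the full iterates in the norm $n^{-1/2}\|\cdot\|_F$. Products of bounded matrices, inverses of matrices bounded below, and normalized traces are Lipschitz in this norm. The padding and the change from $p,q$ to $p',q'$ contribute $O(\sqrt\theta)$. Hence
\[
\omega_{t+1}\le C\bigl(\omega_t+\sqrt\theta+\|\rho-\tilde\rho\|\bigr),\qquad\omega_0=0 .
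\]
Also $|A-A'\oplus I|+|B-B'\oplus I|\le C\sqrt\theta$. This proves (\ref{stable}).

For part 1, the grid has $O(n^2)$ points and the candidates are bounded. Proposition \ref{probe}, (\ref{select}) and (\ref{stable}) give $\Delta(\hat\rho)\le C(\eta+\sqrt\delta)$ w.h.p., for each fixed $\eta$ and $\delta$ and the corresponding $d$. Let $\eta$ and $\delta$ tend to zero slowly.

For part 2, return to the scaling of Section III. Since $gp'\ge2q'$, (F2) gives $\|X_1\mathbf X_i^\dagger\|\le C$ w.h.p. By (\ref{resid}), conditionally on $\mathcal T$ we have $e_i=Q_iw$, with $w$ standard Gaussian and $\|Q_i\|\le C$. Apply (F1) with $t=3\log n$ to $e_2^*He_1$, for $H=I$ and for each $H=A'_\rho$. Its mean is given by Proposition \ref{exact}, in which $\kappa\in[c,C]$ w.h.p. Thus, w.h.p.,
\[
|\hat a(A'_\rho)-\ip{A'_\rho}{A'}|\le C\sqrt{\log n/n}
\]
on the whole grid, and the same holds for $\hat b$. So (\ref{simple}) equals $|R'_\rho-R'|^2-|R'|^2+O(\sqrt{\log n/n})$ uniformly on the grid. Now use (\ref{stable}) with $\theta=O(1/n)$. \hfill$\blacksquare$

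\section{Proof of Proposition \ref{cvfail}}\label{app:cv}
Let $B=I$, and let $A$ have the eigenvalues $1\pm\sqrt v$ in equal numbers, for a small $v>0$. Limits below are in probability. By (F3), the errors $S_l-A$ are asymptotically orthonormal, and asymptotically orthogonal to $A$ and $I$. Each term of the numerator of (\ref{loocv}) tends to $1/(L-1)$, and each term of the denominator tends to $v+1/(L-1)$. Hence
\[
\rho_1^{\rm CV}\to\frac1{1+(L-1)v},\qquad\rho_2^{\rm CV}\to1 .
\]
By (\ref{stable}) with $\theta=0$, we may replace the factors by their limits.

Consider $\rho=(1-\gamma,1)$ with $\gamma$ small. Let $G_l$ be the normalization of $Y_lY_l^*$, and let $\overline G$ be their average. W.h.p.\ the $G_l$ are bounded in spectral norm. We have $B^{(t)}=I$ and
\[
A^{(t+1)}=(1-\gamma)I+\frac\gamma L\sum_l\frac{G_l}{\tr[(A^{(t)})^{-1}G_l]} .
\]
By induction, $\|A^{(t)}-I\|=O(\gamma)$. So $A_\rho=I+\gamma(\overline G-I)+O(\gamma^2)$ in spectral norm.

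If $\gamma=sv+O(v^2)$ with $s$ fixed, (F3) gives, up to a term that vanishes as $n\to\infty$,
\begin{align*}
|A_\rho-A|^2&=(1-\gamma)^2v+\gamma^2/L+O(v^{5/2})\\
&=v-Lv^2+(s-L)^2v^2/L+O(v^{5/2}).
\end{align*}
The LOOCV rule has $s=L-1$, whereas $s=L$ is admissible for small $v$. Since $\ell(R_\rho,R)=|A_\rho-A|^2/(1+v)$, the excess error is at least $v^2/(2L)$ w.h.p.\ once $v$ is small enough. \hfill$\blacksquare$

\end{document}
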